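# Sequential Farkas lemmas by separating a polytope from a cone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the sequential Farkas lemma of Dinh and Mo for systems that are convex with respect to a closed convex cone in a locally convex Hausdorff space. Each multiplier is obtained by separating a polytope from a cone, and no conjugate duality is used. The argument needs no topology on the space of variables, no closedness or semicontinuity of the data defined there, and no feasible point. We then deduce the lemma for systems that are convex with respect to a lower semicontinuous sublinear function, under the same strict feasibility condition as in the original statement.

**Keywords:** *Farkas lemma, sequential Farkas lemmas, cone-convex systems, sublinear-convex systems, separation theorem.*

## INTRODUCTION

A Farkas lemma uses multipliers to certify that an inequality follows from a system of constraints. For a convex system a single multiplier need not exist unless a qualification condition holds. One remedy is to pass to a limit, as in the limiting Lagrangians of [1, 9] and the sequential multiplier conditions of [5, 7, 12].

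Dinh and Mo [8, Theorem 2] proved a general result of this kind. For closed convex data with a feasible point in the domain of $f$, one has $f\ge\beta$ on $A:=C\cap g^{-1}(-K)$ if and only if some net of multipliers satisfies the Lagrangian inequality in the lower limit at each point of $C$. They derived from it a version for sublinear-convex systems [8, Theorem 4]. Their proof rests on the identity

$$\operatorname{epi}(f+i_A)^*=\operatorname{cl}\Big(\operatorname{epi}f^*+\bigcup_{y^*\in K^+}\operatorname{epi}(y^*\circ g+i_C)^*\Big),\tag{1}$$

quoted from [2, Remark 8.11]. Here $i_A$ is the indicator function of $A$, the stars on functions denote Fenchel conjugates, and the closure is taken in the weak\* topology. The later treatment of infinite convex systems in [6] rests on an identity of the same type, obtained from the conjugation formulas for sums and suprema.

In this paper we dispense with (1) and the duality theory behind it. Since the conclusion is pointwise, each multiplier only has to work approximately and at finitely many points. The values of $(g,f)$ at those points span a polytope, which is compact, so the separation theorem applies to it directly. This proves the cone-convex lemma, and the sublinear-convex lemma follows as in [8].

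The ingredients are classical. Separation from a cone and reduction to finite families are familiar from minimax theorems and theorems of the alternative [10, 11]. Replacing a convex program by convex combinations of finitely many points is the inner linearization of Dantzig and Wolfe (see [3]). Our contribution is the observation that these ingredients alone prove the theorems of [8], under fewer hypotheses. We know of no earlier proof of those theorems along these lines.

## NOTATIONS AND PRELIMINARIES

Throughout, $X$ is a real vector space, and $Y$ is a real locally convex Hausdorff space with topological dual $Y^*$. Cones contain the origin. A convex cone $K\subset Y$ has the dual cone

$$K^+:=\{y^*\in Y^*:\langle y^*,y\rangle\ge0\ \text{ for all } y\in K\}.$$

Let $Y^\bullet:=Y\cup\{\infty\}$. For $g:X\to Y^\bullet$ put $\operatorname{dom}g:=g^{-1}(Y)$. The function $y^*\circ g$ equals $\langle y^*,g(x)\rangle$ on $\operatorname{dom}g$ and $+\infty$ elsewhere. The mapping $g$ is *$K$-convex* if the set $\{(x,y):x\in\operatorname{dom}g,\ y\in g(x)+K\}$ is convex. Equivalently,

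$$g\Big(\sum_j\lambda_jx_j\Big)\in\sum_j\lambda_jg(x_j)-K$$

for every finite convex combination of points $x_j\in\operatorname{dom}g$.

For a function $f$ with values in $\mathbb R\cup\{+\infty\}$, we write $\operatorname{dom}f$ for its effective domain and $\operatorname{epi}f$ for its epigraph. As usual in convex analysis, a sum having a term $+\infty$ equals $+\infty$.

A function $S:Y\to\mathbb R\cup\{+\infty\}$ is *sublinear* if it is subadditive and positively homogeneous, with $S(0)=0$. If $S$ is also lower semicontinuous (lsc), then $\operatorname{epi}S$ is a closed convex cone. We set $S(\infty):=+\infty$ and call $g$ *$S$-convex* if it is $K_S$-convex, where $K_S:=\{y\in Y:S(-y)\le0\}$. For $\gamma\ge0$, the notation $y^*\le\gamma S$ means that $\langle y^*,y\rangle\le\gamma S(y)$ for all $y\in\operatorname{dom}S$ (see also Remark 5). For $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ and $\gamma\in\mathbb R$, put

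$$\psi^*_{\mathbb R_+}(\gamma):=\sup_{\alpha\ge0}\{\gamma\alpha-\psi(\alpha)\}.$$

The only result we quote is the Hahn–Banach separation theorem, in the following form.

**Lemma 1** [13, Theorem 3.4(b)] *In a real locally convex Hausdorff space, let $P$ be a nonempty compact convex set and $Q$ a closed convex cone with $P\cap(-Q)=\emptyset$. Then some $z^*\in Q^+$ is strictly positive on $P$.*

Indeed, the cited theorem gives a continuous linear functional $z^*$ with $\sup_{-Q}z^*<\inf_Pz^*$, and a finite supremum of a linear functional over a cone is $0$.

## SEQUENTIAL FARKAS LEMMA FOR CONE-CONVEX SYSTEMS

The next theorem contains [8, Theorem 2].

**Theorem 2 [Cone-convex systems]** *Let $K\subset Y$ be a closed convex cone, $C\subset X$ a convex set, $f:X\to\mathbb R\cup\{+\infty\}$ a convex function, $g:X\to Y^\bullet$ a $K$-convex mapping, and $\beta\in\mathbb R$. The following are equivalent:*

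(i) $x\in C,\ g(x)\in-K\ \Rightarrow\ f(x)\ge\beta$.

(ii) *Some net $(y_i^*)_{i\in I}\subset K^+$ satisfies*

$$f(x)+\liminf_{i\in I}\,(y_i^*\circ g)(x)\ge\beta,\qquad\forall x\in C.\tag{2}$$

**Proof.** [(i) ⇒ (ii)] Put $D:=C\cap\operatorname{dom}f\cap\operatorname{dom}g$. On $C\setminus D$ the left side of (2) is $+\infty$ for any net, so only points of $D$ matter. Let $I$ be the set of pairs $(F,r)$ with $F\subset D$ finite and $r<\beta$. It is directed by setting $(F,r)\preceq(F',r')$ when $F\subset F'$ and $r\le r'$.

Fix $i=(F,r)$. If $F=\emptyset$, take $y_i^*:=0$. Otherwise consider the polytope

$$P:=\operatorname{conv}\{(g(x),\,f(x)-r):x\in F\}\subset Y\times\mathbb R.$$

It does not meet $-(K\times\mathbb R_+)$. For suppose that convex weights $(\lambda_x)_{x\in F}$ satisfy $\sum\lambda_xg(x)\in-K$ and $\sum\lambda_xf(x)\le r$. By convexity, the point $u:=\sum\lambda_xx\in C$ then satisfies $g(u)\in-K$ and $f(u)\le r<\beta$, contrary to (i).

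Lemma 1 therefore gives $y^*\in K^+$ and $t\ge0$ such that

$$\langle y^*,g(x)\rangle+t\,(f(x)-r)>0,\qquad\forall x\in F.$$

These finitely many strict inequalities survive a small increase of $t$, so we may assume $t>0$. Then $y_i^*:=y^*/t\in K^+$ satisfies

$$f(x)+\langle y_i^*,g(x)\rangle>r,\qquad\forall x\in F.\tag{3}$$

Given $x\in D$ and $r<\beta$, it follows from (3) that $f(x)+\langle y_i^*,g(x)\rangle>r$ for all $i\succeq(\{x\},r)$. This proves (2).

[(ii) ⇒ (i)] If $x\in C$ and $g(x)\in-K$, then $(y_i^*\circ g)(x)\le0$ for every $i$, so (2) gives $f(x)\ge\beta$. ∎

**Remark 3** In [8] it is also assumed that $X$ is locally convex, that $C$ and the $K$-epigraph of $g$ are closed, that $f$ is lsc, and that $A\cap\operatorname{dom}f\ne\emptyset$. None of these assumptions was used above.

In particular, Theorem 2 applies in cases where (1) is false. Take $X=Y=\mathbb R$, $K=\mathbb R_+$, $C=[0,1]$, $g(x)=x$ and $\beta=1$. Let $f$ equal $1$ at $0$, vanish on $(0,1]$, and equal $+\infty$ elsewhere. Then (2) holds with $y_n^*=n$. The left side of (1) contains $(0,-1)$. The right side does not, because all the conjugates occurring there are nonnegative.

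The closedness of $K$, on the other hand, is necessary. If a convex cone $K$ is not closed, choose $y\in(\operatorname{cl}K)\setminus K$ and take $X=\mathbb R$, $C=[0,1]$, $f(x)=-x$, $g(x)=-xy$ and $\beta=0$. Only $x=0$ is feasible, so (i) holds. But (2) fails at $x=1$, since $\langle y^*,y\rangle\ge0$ for every $y^*\in K^+$.

## SEQUENTIAL FARKAS LEMMA FOR SUBLINEAR-CONVEX SYSTEMS

The next theorem contains [8, Theorem 4], again without the closedness and semicontinuity assumptions made there on $C$, $f$, $g$ and $\psi$. The passage to the cone $-\operatorname{epi}S$ is taken from [4, 8], and the bound on the scalar multipliers is the estimate of [8, Lemma 5]. Both are proved in full below. In (b) we state explicitly that $\liminf\gamma_i$ is finite. In [8] this is implicit in its use as an argument of $\psi^*_{\mathbb R_+}$.

**Theorem 4 [Sublinear-convex systems]** *Let $C\subset X$ be convex, $S:Y\to\mathbb R\cup\{+\infty\}$ lsc and sublinear, and $g:X\to Y^\bullet$ an $S$-convex mapping. Let $f:X\to\mathbb R\cup\{+\infty\}$ and $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex. Suppose that*

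$$S(g(\bar x))<\bar\alpha\quad\text{for some }\bar x\in C\cap\operatorname{dom}f\text{ and }\bar\alpha\in\mathbb R_+\cap\operatorname{dom}\psi.\tag{4}$$

*The following are equivalent:*

(a) $x\in C,\ \alpha\in\mathbb R_+,\ S(g(x))\le\alpha\ \Rightarrow\ f(x)+\psi(\alpha)\ge0$.

(b) *Some net $(y_i^*,\gamma_i)_{i\in I}\subset Y^*\times\mathbb R_+$ satisfies $y_i^*\le\gamma_iS$ for all $i$, has $\gamma:=\liminf_{i\in I}\gamma_i<+\infty$, and satisfies*

$$f(x)+\liminf_{i\in I}\,(y_i^*\circ g)(x)\ge\psi^*_{\mathbb R_+}(\gamma),\qquad\forall x\in C.\tag{5}$$

**Proof.** [(a) ⇒ (b)] Put $D:=C\cap\operatorname{dom}f\cap\operatorname{dom}g$ and $J:=\mathbb R_+\cap\operatorname{dom}\psi$. The closed convex cone $L:=-\operatorname{epi}S$ contains $K_S\times\{0\}$. Hence the mapping $(x,\alpha)\mapsto(g(x),\alpha)$, given the value $\infty$ when $x\notin\operatorname{dom}g$, is $L$-convex. Statement (a) is statement (i) for this mapping, the set $C\times\mathbb R_+$, the function $f(x)+\psi(\alpha)$ and $\beta=0$. Theorem 2 thus gives a net $(y_i^*,-\gamma_i)_{i\in I}\subset L^+$ with

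$$\liminf_{i\in I}\big(\langle y_i^*,g(x)\rangle-\gamma_i\alpha\big)\ge-f(x)-\psi(\alpha),\qquad\forall (x,\alpha)\in D\times J.\tag{6}$$

Membership in $L^+$ means that $\langle y_i^*,y\rangle\le\gamma_is$ for all $(y,s)\in\operatorname{epi}S$. The point $(0,1)$ gives $\gamma_i\ge0$, and the points $(y,S(y))$ with $y\in\operatorname{dom}S$ give $y_i^*\le\gamma_iS$.

By (4), $(\bar x,\bar\alpha)\in D\times J$ and $\delta:=\bar\alpha-S(g(\bar x))>0$. At this point the expression under the lower limit in (6) is at most $-\delta\gamma_i$. Hence $\delta\limsup_i\gamma_i\le f(\bar x)+\psi(\bar\alpha)$, and $\gamma:=\liminf_i\gamma_i$ is finite.

For $\alpha\ge0$ we have $\liminf_i(\gamma_i\alpha)=\gamma\alpha$. Adding this to (6) and using the superadditivity of the lower limit, we get

$$f(x)+\liminf_{i\in I}\,\langle y_i^*,g(x)\rangle\ge\gamma\alpha-\psi(\alpha),\qquad\forall(x,\alpha)\in D\times J.$$

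The supremum over $\alpha\in J$ gives (5) on $D$. On $C\setminus D$ the left side of (5) is $+\infty$.

[(b) ⇒ (a)] Let $x\in C$ and $\alpha\ge0$ satisfy $S(g(x))\le\alpha$. Then $(y_i^*\circ g)(x)\le\gamma_i\alpha$ for every $i$, so (5) yields

$$f(x)+\gamma\alpha\ge\psi^*_{\mathbb R_+}(\gamma)\ge\gamma\alpha-\psi(\alpha).$$

Since $\gamma\alpha$ is finite, $f(x)+\psi(\alpha)\ge0$. ∎

**Remark 5** The numbers $\gamma_i$ in (b) can all be taken strictly positive. Theorem 4 therefore also holds when $y_i^*\le\gamma_iS$ is read on all of $Y$, whether $0\cdot(+\infty)$ is taken to be $0$ or $+\infty$. To see this, apply Lemma 1 to $P=\{(0,-1)\}$ and $Q=L$. After scaling, it gives $v^*\in Y^*$ with $v^*\le S$. The net $(y_i^*+v^*/n,\ \gamma_i+1/n)$, indexed by $(i,n)\in I\times\{1,2,\dots\}$, satisfies $y_i^*+v^*/n\le(\gamma_i+1/n)S$ and leaves both lower limits in (b) unchanged.
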